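# Computational limits of least-squares reward reconstruction in Inverse Entropy-regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy-regularized expert determines its reward only up to potential shaping. Belomestny, Naumov, Rubtsov and Samsonov remove this ambiguity by selecting the compatible reward $R^\star_{\mathrm{LS}}$ of least $L_2$ norm. Their guarantee for the exact reconstruction needs no regularity of the transition kernel, whereas their computable estimator needs a smooth kernel. We determine the cost of the reconstruction for general kernels.

Let $H$ be, up to constants, the smaller of the discount horizon and the mixing time. Given a simulator that runs forward and backward in time, approximating the least norm within a factor $C>1$ takes
$$\exp\Big\{\Theta\Big(\sqrt H\,\log\frac{C+1}{C-1}\Big)\Big\}$$
queries, up to polynomial factors. So does fitting a linear reward model within this factor. Evaluating $R^\star_{\mathrm{LS}}$ with error $\eta$ takes $\eta^{-\Theta(\sqrt H)}$ queries. The lower bounds hold with four actions and a known kernel, and the upper bounds do not depend on the state space.

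Forward simulation achieves $C=\sqrt{1+H}$ at polynomial cost. We prove that approximating the norm within $H^{1/2-\epsilon}$ is BQP-complete, even when the policy and the kernel are given explicitly. In particular, an efficient classical implementation of the exact reconstruction would yield an efficient factoring algorithm.

## 1. Introduction

Inverse reinforcement learning (IRL) seeks a reward under which an observed expert acts optimally in a Markov decision process (MDP). For an entropy-regularized expert, the compatible rewards are the log-policy plus an arbitrary potential-shaping term [6]. To report one reward, one must choose a member of this class.

Belomestny, Naumov, Rubtsov and Samsonov [5] choose the member of least norm in $L_2(\rho^\star)$, where $\rho^\star$ is the stationary law of the expert. Their procedure estimates the policy and applies an orthogonal projection to its logarithm. A projection does not amplify errors, so their risk bound [5, Theorem 4.5] involves neither the size of the state space nor the regularity of the kernel. That bound takes the projection as given. To compute it, they assume a $\beta$-Hölder transition density on $[0,1]^d$ and use a Galerkin method with $p$ basis functions, whose error bound is of order $p^{-\beta/d}$ [5, Theorem 5.8].

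One might expect simulation to remove both the smoothness assumption and the dependence on dimension, at least when the model is known. A value function solves a similar linear system, and it can be evaluated on any state space by averaging rollouts. We show that the projection behaves differently. Its cost is exponential in the square root of the horizon, and it can encode an arbitrary quantum computation. The obstruction persists when the norm is only required to be approximately minimal.

**Literature overview.** Several established methods for reward recovery reduce to policy evaluation. Examples are forward simulation in dynamic discrete choice [13] and the normalization used in [15]. Recent statistical rates for parametric rewards are given in [18].

The least-norm representative appears in [14] for rewards that depend on the next state, where it is obtained from a graph Laplacian. Skalse et al. [22] use both the advantage function and the least-norm representative as canonical forms. They observe that the first requires only samples, and they prove that the associated reward metrics are bilipschitz equivalent in a fixed finite MDP. Computational barriers to small approximation factors are also known in misspecified imitation learning [17]. There the difficulty lies in learning the policy, which in our setting may be given.

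A second line of work concerns large linear systems. Sparse matrix inversion is BQP-complete [12], and exponential classical query bounds are known for general matrices [3, 16]. Related completeness results were recently proved for linear-quadratic control [19, 23]. We borrow from this literature the standard idea of placing a circuit along a chain of layers. Our query bound for the norm uses Aaronson's Forrelation problem [1], in the extremal form of Girish and Servedio [10].

These results do not settle our question. The shaping operator is built from Markov kernels and their stationary law, and the familiar systems with this structure are solved efficiently by random walks [3, 8]. Its condition number, which can be of order $(1-\gamma)^{-1}$, also suggests the wrong exponent. To our knowledge, the complexity of the least-squares reward has not been determined before.

**Main contributions.**

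(i) We construct MDPs with four actions whose least-squares reward executes an arbitrary circuit of order $\sqrt H$ orthogonal gates, and we compute this reward in closed form up to a controlled error.

(ii) We deduce unconditional query lower bounds for evaluating the reward, approximating its norm, and fitting a linear reward model.

(iii) For explicitly given models, we prove that approximating the norm within $H^{1/2-\epsilon}$ is BQP-complete. The exponent $1/2$ is optimal. Under an average-case hardness assumption, the reward also has no accurate representation by a network of polynomial size.

(iv) We give an algorithm whose cost is independent of the state space and matches the query lower bounds up to constants in the exponent.

**Paper organization.** Section 2 defines the model and three reconstruction problems. Section 3 presents the construction (Proposition 3.1), the query bounds (Theorem 3.2), and the hardness result for explicit models (Theorem 3.5). Section 4 develops the algorithm and concludes with Theorem 4.3. Appendices A–C contain the proofs, and Appendix D discusses consequences and scope.

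**Notation.** The symbol $\|\cdot\|$ denotes the $L_2$ norm under the relevant probability measure, and $\lesssim$ hides absolute constants. BPP and BQP are the classes of promise problems solvable in polynomial time by randomized and quantum algorithms, respectively. If they coincide, integers can be factored in randomized polynomial time [21]. For $C>1$ we put
$$\ell_C:=\log\frac{C+1}{C-1},\qquad\text{so that}\qquad C=\coth(\ell_C/2),\quad \ell_C\ge 2/C .$$

## 2. Inverse entropy-regularized reinforcement learning

### 2.1. Compatible rewards and the least-squares representative

Let $\mathsf S$ be a Borel subset of a Euclidean space, possibly finite. Let $\mathsf A$ be a finite action set, $\mathrm P$ a transition kernel, and $\gamma\in(0,1)$ a discount factor. The expert policy $\pi^\star$ is strictly positive, with stationary state law $d_{\pi^\star}$ and stationary state–action law $\rho^\star$. All rewards below scale linearly with the temperature, which we set to one.

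Write $\mathbb H=L_2(d_{\pi^\star})$ and $\mathbb G=L_2(\rho^\star)$, and define operators from $\mathbb H$ to $\mathbb G$ by
$$\mathcal If(s,a)=f(s),\qquad \mathrm Pf(s,a)=\int f(s')\,\mathrm P(ds'\mid s,a),\qquad \mathcal M=\mathcal I-\gamma\mathrm P .$$
The adjoints of $\mathcal I$ and $\mathrm P$ are also Markov kernels. The kernel $\mathcal I^*$ draws an action from $\pi^\star$. The kernel $\mathrm P^*$ draws the state–action pair that precedes a given state in the stationary chain. All four kernels are contractions, and hence $\|\mathcal Mf\|\ge(1-\gamma)\|f\|$.

With $r^\star=\log\pi^\star$, the compatible rewards are the functions $r^\star+\mathcal Mf$ [5, Proposition 3.1]. Let $\Pi_{\mathcal M}$ be the orthogonal projector onto $\operatorname{Ran}(\mathcal M)$, and set
$$R^\star_{\mathrm{LS}}=(\mathrm{Id}-\Pi_{\mathcal M})r^\star,\qquad \mathcal N(r)=\min_{f\in\mathbb H}\|r+\mathcal Mf\|=\|(\mathrm{Id}-\Pi_{\mathcal M})r\| .$$
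The seminorm $\mathcal N$ is bounded by $\|\cdot\|$ and vanishes on constants. We keep the mixing condition of [5].

**Assumption 2.1.** From every initial pair, the law of $(S_k,A_k)$ under the expert is within $4^{-\lfloor k/\tau_{\mathrm{mix}}\rfloor}$ of $\rho^\star$ in total variation, for all $k\ge1$.

The *effective horizon* is
$$H:=\min\{(1-\gamma^2)^{-1},\ 8\tau_{\mathrm{mix}}\}.$$

### 2.2. Access to the model and reconstruction problems

An algorithm knows $\mathsf S,\mathsf A,\gamma$ and $\tau_{\mathrm{mix}}$, and may make the following queries adaptively.

- **(Q1)** Draw $s\sim d_{\pi^\star}$.
- **(Q2)** Given $s$, read $\pi^\star(\cdot\mid s)$ and any reward features at $s$ exactly.
- **(Q3)** Given $(s,a)$, draw from $\mathrm P(\cdot\mid s,a)$.
- **(Q4)** Given $s'$, draw from $\mathrm P^*(\cdot\mid s')$.

Its *cost* is the expected number of queries, maximized over models and inputs. A stationary expert trajectory of length $N$ can be generated with $O(N)$ queries. Lower bounds on the cost therefore apply to trajectory-based estimators as well.

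**Definition 2.2.** For $C\ge1$ and $\eta\in(0,1]$, consider the following problems.

- **(R)** *Reconstruction.* Given $Z\sim\rho^\star$, output $\widehat R$ with $\mathbb E|\widehat R-R^\star_{\mathrm{LS}}(Z)|^2\le\eta^2$.
- **(N)** *Norm approximation.* With probability at least $2/3$, output a number between $\|R^\star_{\mathrm{LS}}\|-\eta$ and $C\|R^\star_{\mathrm{LS}}\|+\eta$.
- **(F)** *Feature fitting.* Let $\psi_1,\dots,\psi_J$ be features bounded by $2$, and write $\psi_\xi=\sum_i\xi_i\psi_i$. With probability at least $2/3$, output $\widehat\xi$ such that
$$\mathcal N(r^\star-\psi_{\widehat\xi})\le C\min_{\|\xi\|_1\le1}\mathcal N(r^\star-\psi_\xi)+\eta .$$

The quantity $\mathcal N(r^\star-\psi_\xi)$ is the distance from $\psi_\xi$ to the set of compatible rewards. Thus (F) is an approximate version of the criterion proposed in [5, Appendix E], with bounded coefficients.

## 3. Lower bounds

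### 3.1. A family of hard models

Let $H\ge2^{10}$, and equip $\mathsf Y=\{0,1\}^n$ with the uniform law. A *signed permutation* is an operator $(Su)(y)=\varepsilon(y)u(p(y))$, where $p$ is a bijection of $\mathsf Y$ and $\varepsilon(y)=\pm1$. A *gate* is an orthogonal operator equal to half the sum of four signed permutations.

Every signed permutation is a gate, since $S=\frac12(S+S+S-S)$. So is the Hadamard transform of two bits, which equals $\frac12(\mathsf X+\mathsf Z)\otimes(\mathsf X+\mathsf Z)$ for the bit flip $\mathsf X$ and the sign flip $\mathsf Z$.

Fix gates $U_1,\dots,U_T$, where $U_j$ is built from $(\varepsilon_{ji},p_{ji})_{i\le4}$, and put $U=U_T\cdots U_1$. Define $\zeta,\bar\gamma,\Lambda$ and $\theta>0$ by
$$\zeta=\frac{12}H,\qquad \bar\gamma=\gamma(1-\zeta),\qquad \Lambda=\frac{\zeta\bar\gamma^2}{16(1-\zeta)(1-\bar\gamma)^2},\qquad 4\Lambda\sinh^2\frac\theta2=1 .$$
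Further, let
$$k_\pm=\frac12\min\Big\{\sum_{j=1}^{T-1}v_j^2+\Lambda\sum_{j=1}^T(v_j-v_{j-1})^2:\ v_T=1,\ v_0=\pm1\Big\},\qquad m=k_- . \tag{3.1}$$
We show in Appendix A.1 that $m>1$.

*States and actions.* There are *holding states* $(j,y,\sigma)$ for $0\le j\le T$ and *decision states* $[j,y]$ for $1\le j\le T$, where $y\in\mathsf Y$ and $\sigma=\pm1$. States of the same type and index $j$ form a *layer*. The holding layers $0$ and $T$ are the *end layers*. The action set is $\{1,2,3,4\}$.

*Transitions.* From every state, the chain restarts with probability $\zeta$ from a law $\nu$. This law is uniform within each layer. Its layer weights are proportional to $1$ for each decision layer, $(1-\zeta)(m-\frac12)$ for each end layer, and $0$ otherwise.

If there is no restart, a holding state stays where it is. A decision state $[j,y]$ under action $a$ sets $\sigma=(-1)^a$ and moves to a uniformly chosen entry of the following list of eight states:
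$$(j,y,\sigma)\ \text{three times},\qquad (j,y,-\sigma),\qquad \big(j-1,\,p_{ji}(y),\,-\varepsilon_{ji}(y)\sigma\big),\quad i=1,\dots,4 .$$

*Expert.* For $g,h:\mathsf Y\to\mathbb R$, let $b_{g,h}$ equal $\sigma g(y)$ at $(0,y,\sigma)$, equal $\sigma h(y)$ at $(T,y,\sigma)$, and vanish elsewhere. We regard it as a reward that does not depend on the action. Given $\pm1$-valued $g,h$ and $\delta\in(0,1]$, put
$$\pi^\star(a\mid s)=\alpha+(1-4\alpha)\frac{\mathbf 1\{a\le A(s)\}}{A(s)},\qquad A(s)=2^{1-b_{g,h}(s)},\qquad \alpha=(\delta/3)^4 .$$

**Proposition 3.1.** *The model satisfies Assumption 2.1, and $\theta\le16/\sqrt H$. Its stationary state law does not depend on $g,h,\delta$. This law is uniform within each layer and gives both end layers the same mass $\mathfrak m\ge\frac12e^{-T\theta}$. Moreover,*
$$\|r^\star-(b_{g,h}-1)\log2\|\le\delta. \tag{3.2}$$
*There is a number $q$, independent of $g,h,\delta$, with $0\le q\le\tanh(T\theta)$ and $1-q^2\ge e^{-T\theta}$, such that for all real-valued $g',h'$,*
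$$\mathcal N(b_{g',h'})^2=\frac{\mathfrak m}4\Big(q^2\|Ug'+h'\|^2+\|Ug'-h'\|^2\Big), \tag{3.3}$$
$$\big((\mathrm{Id}-\Pi_{\mathcal M})b_{g',h'}\big)\big((T,y,\sigma),a\big)=\frac\sigma4\Big((1+q^2)h'(y)-(1-q^2)(Ug')(y)\Big). \tag{3.4}$$

*Proof.* See Appendix A.1. ∎

The scale $\sqrt H$ arises as follows. A holding state lasts about $H$ steps, so changing its reward by one requires a potential of order $H$. A decision layer is about $H$ times rarer than an interior holding layer, but its reward depends on the potential directly. A mismatch between adjacent layers is therefore penalized with weight $H^{-1}H^2=H$. A chain with this penalty transmits a signal through about $\sqrt H$ layers.

### 3.2. Query lower bounds

**Theorem 3.2.** *Let $\gamma$ and $\tau_{\mathrm{mix}}$ be such that $H\ge2^{10}$. Each bound below holds on a family of finite models with four actions that satisfy Assumption 2.1 and share the same known $\mathrm P$ and $d_{\pi^\star}$.*

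*(a) If $C>1$, $\ell_C\sqrt H\ge256$ and $\eta\le e^{-\ell_C}/20$, then (N), and (F) with one feature, cost at least*
$$\tfrac1{30}\exp\big(\ell_C\sqrt H/400\big).$$

*(b) If $\eta\le10^{-3}$, then (R) costs at least $\frac18\,\eta^{-\sqrt H/35}$.*

*Proof.* See Appendices A.2 and A.3. ∎

For example, $C=2$ and $\eta=1/60$ already require $e^{\Omega(\sqrt H)}$ queries. In this case all action probabilities are bounded below by an absolute constant.

Without backward queries, no bound independent of the state space is possible in this range of $C$.

**Proposition 3.3.** *Let the parameters be as in Theorem 3.2(a). If $\mathrm P$ is unknown and (Q4) is unavailable, then (N) and (F) cost $\gtrsim|\mathsf S|^{1/2}$ on arbitrarily large finite state spaces.*

*Proof.* See Appendix A.4. ∎

### 3.3. Explicitly given models

We now remove all uncertainty about the model.

**Definition 3.4.** An *explicit model* has states and actions encoded by bit strings. Its description consists of:

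- a rational $\gamma$, together with $\lceil(1-\gamma)^{-1}\rceil$ and $\tau_{\mathrm{mix}}$ in unary;
- Boolean circuits for the features;
- for each of the laws $d_{\pi^\star}$, $\pi^\star(\cdot\mid s)$, $\mathrm P(\cdot\mid s,a)$ and $\mathrm P^*(\cdot\mid s')$, a Boolean circuit that returns the exact rational probability that a draw begins with a given prefix.

All four laws can thus be evaluated and sampled efficiently.

**Theorem 3.5.** *Fix $\epsilon\in(0,1/2)$ and $\eta=1/100$, and consider explicit models satisfying Assumption 2.1.*

*(a) If (R) has a randomized polynomial-time algorithm, then $\mathrm{BPP}=\mathrm{BQP}$. The same conclusion holds for (N), and for (F) with one feature, when $C=H^{1/2-\epsilon}$.*

*(b) Problem (N) has a quantum polynomial-time algorithm, even for $C=1$.*

*(c) Suppose that some language in BQP cannot be decided by polynomial-size Boolean circuits on $99\%$ of the inputs of every large length. Then there is a sequence of explicit models of polynomial size whose rewards $R^\star_{\mathrm{LS}}$ cannot be approximated within $\eta$ in $L_2(\rho^\star)$ by polynomial-size circuits.*

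*Proof.* See Appendix B. ∎

Parts (a) and (b) give the BQP-completeness stated in the abstract. With the policy class $\{\pi^\star\}$, Algorithm 1 of [5] returns exactly $R^\star_{\mathrm{LS}}$. Its projection step is therefore hard even when there is no statistical error. Part (c) covers ReLU networks with weights of polynomial bit length, however they are trained.

## 4. A matching upper bound

### 4.1. Least squares with added transition noise

Let $\mathrm K=\mathcal I^*\mathrm P$ be the state kernel of the expert. For $t\ge-1$, define
$$L_t=\mathcal M^*\mathcal M+(1+t)\gamma^2(\mathrm{Id}-\mathrm P^*\mathrm P),\qquad \Pi_t=\mathcal ML_t^{-1}\mathcal M^* .$$
The added term penalizes the conditional variance of $f(S')$ given $(S,A)$. The required projector is $\Pi_{-1}=\Pi_{\mathcal M}$. The value $t=0$ corresponds to replacing $\mathrm Pf(S,A)$ by one sample $f(S')$ in the squared loss. Expanding $\mathcal M^*\mathcal M$ gives
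$$L_t=(1+\gamma^2+t\gamma^2)\,\mathrm{Id}-\gamma\mathrm K-\gamma\mathrm K^*-t\gamma^2\,\mathrm P^*\mathrm P. \tag{4.1}$$
For $t\ge0$, the inverse of this operator is the Green function of a killed random walk and can be simulated.

We extrapolate from $t\ge0$ to $t=-1$. This follows the simulation–extrapolation idea of Cook and Stefanski [7] for measurement-error models. The extrapolation is controlled by the next inequality, a relative of the total-variance bounds used in reinforcement learning [4].

**Lemma 4.1.** *Under Assumption 2.1, every $f\in\mathbb H$ satisfies*
$$\|\mathcal Mf\|^2\le\langle f,L_0f\rangle\le H\|(\mathrm{Id}-\gamma\mathrm K)f\|^2\le H\|\mathcal Mf\|^2 .$$

*Proof.* See Appendix C.1. ∎

### 4.2. An explicit extrapolation formula

Let $\phi=\arcsin H^{-1/2}$ and $\ell>0$. Define
$$t(x)=\frac{\sinh^2x}{\cos^2\phi},\qquad \Omega(x)=\cos\big((\ell/\phi+1)x\big)\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad \mu(dx)\propto\frac{\Omega(x)\,dx}{\cosh2x+\cos2\phi},$$
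where the signed measure $\mu$ on $\mathbb R$ is normalized to have total mass one. Set
$$\mathcal A=\mathrm{Id}-\mathcal M(\mathrm{Id}-\gamma\mathrm K)^{-1}\mathcal I^*,\qquad \mathcal C_\ell=\Big(\mathrm{Id}-\int\Pi_{t(x)}\,\mu(dx)\Big)\mathcal A .$$
Here $\mathcal Ar$ is the advantage function of $r$ under the expert. Both $\mathcal Ar$ and $\mathcal C_\ell r$ differ from $r$ by a shaping term. In particular, $\mathcal C_\ell r^\star$ is exactly compatible with the expert.

**Proposition 4.2.** *Let Assumption 2.1 hold and let $r\in\mathbb G$.*

*(a) We have $\mathcal N(r)\le\|\mathcal Ar\|\le\sqrt{1+H}\,\mathcal N(r)$. Moreover,*
$$\|\mathcal C_\ell r-(\mathrm{Id}-\Pi_{\mathcal M})r\|\le\frac{\sqrt{1+\ell^2}}{\sinh\ell}\,\mathcal N(r),\qquad \mathcal N(r)\le\|\mathcal C_\ell r\|\le\coth(\ell/2)\,\mathcal N(r).$$

*(b) There is a random walk, not depending on $r$, that starts at a given pair $z$ and returns a pair $Z'$ and a weight $\Xi$ with*
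$$\mathbb E[\Xi\,r(Z')]=\mathcal C_\ell r(z)\quad\rho^\star\text{-a.e.},\qquad |\Xi|\le w\lesssim(1-\gamma)^{-3}e^{\ell(\pi/(2\phi)-1)} .$$
*It uses $\lesssim(1-\gamma)^{-2}$ queries on average. If $z\sim\rho^\star$, then $Z'\sim\rho^\star$. The same holds for $\mathcal A$, with $w\lesssim(1-\gamma)^{-1}$ and without backward queries.*

*Proof.* See Appendix C.2. ∎

### 4.3. Final result

**Theorem 4.3.** *Let Assumption 2.1 hold, and put $B=\log|\mathsf A|+3$. Problem (R) can be solved at cost*
$$\lesssim(1-\gamma)^{-8}\Big(\frac{16B}\eta\log\frac{2B}\eta\Big)^{\pi\sqrt H}.$$
*For $C>1$, problems (N) and (F) can be solved at cost*
$$\lesssim(J+1)^2(B/\eta)^4(1-\gamma)^{-14}\exp\big(2\pi\ell_C\sqrt H\big),$$
*where $J=0$ for (N). If $C\ge\sqrt{1+H}$, the exponential factor can be omitted and no backward queries are needed.*

*Proof.* Under $\rho^\star$, the event $-r^\star>\log|\mathsf A|+x$ has probability at most $e^{-x}$. Hence $\|r^\star\|_{L_4}\le B$. Also $1/\phi\le\sqrt H$.

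For (R), let $D=2B/\eta\ge6$ and $e^\ell=8D\log D$. Then $\sinh\ell\ge3.9D\log D$ and $\sqrt{1+\ell^2}\le1+\ell\le3.8\log D$. Proposition 4.2(a) gives $\|\mathcal C_\ell r^\star-R^\star_{\mathrm{LS}}\|\le\eta/2$. Average $\lceil D^2w^2\rceil$ independent copies of $\Xi r^\star(Z')$, all started at $Z$. The variance, averaged over $Z$, is at most $\eta^2/4$. Since $D\le e^\ell$, the cost is $\lesssim(1-\gamma)^{-8}e^{\ell\pi/\phi}$.

For (N) and (F), take $\ell=\ell_C$ and $\psi_0=r^\star$. Draw $Z\sim\rho^\star$ and run two independent walks from it. The product $\Xi_1\Xi_2\psi_i(Z_1')\psi_j(Z_2')$ has mean $\Gamma_{ij}=\langle\mathcal C_\ell\psi_i,\mathcal C_\ell\psi_j\rangle$ and second moment at most $w^4B^4$. By Chebyshev's inequality and a union bound, $O((J+1)^2w^4B^4\eta^{-4})$ repetitions estimate all $\Gamma_{ij}$ within $\eta^2/8$, with probability at least $2/3$.

On this event, $(\widehat\Gamma_{00}\vee0)^{1/2}$ solves (N). The quantity $\|\mathcal C_\ell(r^\star-\psi_\xi)\|^2$ is also known within $\eta^2/2$, uniformly over $\|\xi\|_1\le1$. By Proposition 4.2(a), a minimizer of its estimate solves (F). For the last claim, use $\mathcal A$ in place of $\mathcal C_\ell$. ∎

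Now take four actions, one feature, and parameters as in Theorem 3.2(a) with $\eta=e^{-\ell_C}/20$. The optimal worst-case cost $\mathsf Q$ of either (N) or (F) satisfies
$$\frac{\ell_C\sqrt H}{400}-4\ \le\ \log\mathsf Q\ \le\ 7\ell_C\sqrt H+14\log\frac1{1-\gamma}+O(1).$$
When $(1-\gamma)^{-1}$ is polynomial in $H$, the best approximation factor available at polynomial cost is therefore of order $\sqrt H/\log H$. For (R) with $H\ge2^{10}$, the exponent of $1/\eta$ lies between $\sqrt H/35$ and $\pi\sqrt H$. We do not determine the sharp constants.

## A. Proof of Theorem 3.2

### A.1. Proof of Proposition 3.1

**Constants.** Since $1-\gamma\le1-\gamma^2\le1/H$, we have $1-\bar\gamma\le13/H$. Hence
$$\Lambda\ge\frac{12H(1-13/H)^2}{16\cdot169}\ge\frac H{256},\qquad \theta\le\Lambda^{-1/2}\le\frac{16}{\sqrt H}\le\frac12 .$$
The minimizers in (3.1) satisfy $v_{j-1}+v_{j+1}=2v_j\cosh\theta$. They are therefore proportional to $\cosh((j-T/2)\theta)$ and $\sinh((j-T/2)\theta)$, respectively. Summation by parts gives $k_\pm=\Lambda(1-v_{T-1})$, that is,
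$$k_\pm=\tfrac12\big(t^{\pm1}\coth(\theta/2)-1\big),\qquad t:=\tanh(T\theta/2).$$
In particular, $m\ge(e^\theta-1)^{-1}\ge(1.3\,\theta)^{-1}>1$ and $k_+/k_-\le t^2$.

Define $q^2=2k_+/(k_++k_-)$. Then $q^2\le2t^2/(1+t^2)$, so
$$q\le\frac{2t}{1+t^2}=\tanh(T\theta),\qquad 1-q^2\ge\frac{1-t^2}{1+t^2}=\frac1{\cosh(T\theta)}\ge e^{-T\theta}.$$

**Stationary law.** At a decision state $A(s)=2$, so $(-1)^a$ is a fair sign. At a holding state the action has no effect. The state chain therefore does not depend on $g,h,\delta$. It preserves uniformity within layers, because the maps $p_{ji}$ are bijections.

Give weight $m$ to each end layer, $1$ to each other holding layer, and $\zeta/(1-\zeta)$ to each decision layer. The total weight is $W=2m-1+T/(1-\zeta)$, while the weights defining $\nu$ sum to $(1-\zeta)W$. After one step:

- a decision layer has weight $\zeta W/((1-\zeta)W)=\zeta/(1-\zeta)$;
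- an interior holding layer has weight $(1-\zeta)+\zeta/2+\zeta/2=1$;
- an end layer has weight $(1-\zeta)m+\zeta/2+\zeta(m-\frac12)=m$.

These weights are thus stationary. Since $W\le2m(1+T\theta)$, we get $\mathfrak m=m/W\ge\frac12e^{-T\theta}$.

Coupling at the first restart bounds the total variation distance after $k$ steps by $(1-\zeta)^k$. This is at most $4^{-k/\tau_{\mathrm{mix}}}$, because $\zeta\ge3/(2\tau_{\mathrm{mix}})$.

**The log-policy.** The difference in (3.2) equals $\log(A(s)\pi^\star(a\mid s))$. Its absolute value is at most $6\alpha$ when $a\le A(s)$. Otherwise it is at most $\log(1/\alpha)$, and this case has probability at most $3\alpha$. Using $\log(1/\alpha)\le(4/e)\alpha^{-1/4}$ and $\alpha\le1/81$, we bound its second moment by
$$36\alpha^2+3\alpha\log^2(1/\alpha)\le9\sqrt\alpha=\delta^2 .$$

**The projection.** Write $b=b_{g',h'}$. Given $f$, define
$$\tilde f(j,y,\sigma)=-f(j,y,-\sigma),\qquad \tilde f[j,y]=-f[j,y].$$
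Reverse all signs $\sigma$, including the action sign at decision states. This preserves the kernel and the stationary state law, and turns $b$ into $-b$. At holding states, $b+\mathcal Mf$ does not depend on the action. Hence $\|b+\mathcal M\tilde f\|=\|b+\mathcal Mf\|$.

The minimizer is unique, so it satisfies $f=\tilde f$. It can therefore be written as
$$f[j,y]=0,\qquad f(j,y,\sigma)=-\frac{\sigma u_j(y)}{1-\bar\gamma}.$$
Such a function has mean zero under $\nu$. The transition rule gives $\mathcal Mf=-\sigma u_j(y)$ at holding states and
$$\mathcal Mf([j,y],a)=\frac{(-1)^a\bar\gamma}{4(1-\bar\gamma)}\,(u_j-U_ju_{j-1})(y).$$
Consequently,
$$W\|b+\mathcal Mf\|^2=m\|g'-u_0\|^2+m\|h'-u_T\|^2+\sum_{j=1}^{T-1}\|u_j\|^2+\Lambda\sum_{j=1}^T\|u_j-U_ju_{j-1}\|^2 .$$

The orthogonal substitution $v_j=U_T\cdots U_{j+1}u_j$ removes the gates and replaces $g'$ by $Ug'$. Put $v_j^\pm=(v_j\pm v_{T-j})/2$ and $h^\pm=(h'\pm Ug')/2$. The symmetric and antisymmetric parts decouple. Minimizing over the interior layers by (3.1) leaves
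$$\sum_\pm\Big(2m\|h^\pm-v_T^\pm\|^2+2k_\pm\|v_T^\pm\|^2\Big).$$
At the minimum, $h^\pm-v_T^\pm=\frac{k_\pm}{m+k_\pm}h^\pm$, and the two coefficients equal $q^2/2$ and $1/2$. The minimum value is $m(q^2\|h^+\|^2+\|h^-\|^2)$, which proves (3.3). The residual on the last holding layer is $\sigma(h'-v_T)=\sigma(q^2h^++h^-)/2$, which proves (3.4). ∎

### A.2. Reduction to the recovery of a sign

**Lemma A.1.** *Let $C>1$, $T\le\ell_C\sqrt H/128$, $\eta\le e^{-\ell_C}/20$ and $\delta\le\eta/(4C)$. Suppose that $\|Ug-\chi h\|\le\delta$ for some $\chi\in\{\pm1\}$. Then any correct answer to (N), or to (F) with the single feature $\psi=2b_{0,h}$, determines $\chi$ by comparison with a known threshold.*

*Proof.* Put $\mathfrak a=\sqrt{\mathfrak m}\log2$ and
$$F(x)=\tfrac12\sqrt{q^2(1+x)^2+(1-x)^2},\qquad x(\xi)=\chi\,(1-2\xi/\log2).$$
Apply (3.2), replace $g$ by $\chi U^\top h$, and use (3.3). This gives
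$$\big|\mathcal N(r^\star-\xi\psi)-\mathfrak aF(x(\xi))\big|\le2\delta\qquad\text{for all }\xi\in\mathbb R. \tag{A.1}$$

Let $\bar q=2q/(1+q^2)\ge q$. Since $T\theta\le\ell_C/8$, we have $\bar q\le\tanh(\ell_C/4)$. Therefore
$$1-C\bar q\ge1-\coth(\ell_C/2)\tanh(\ell_C/4)=\frac1{1+\cosh(\ell_C/2)}\ge\tfrac12e^{-\ell_C/2}.$$
Also $\mathfrak a\ge0.49\,e^{-\ell_C/16}$, and so
$$\mathfrak a(1-C\bar q)\ge4.9\,\eta. \tag{A.2}$$

For (N), take $\xi=0$ and note that $F(1)=q$ and $F(-1)=1$. If $\chi=1$, a correct answer is at most $C\mathfrak aq+1.5\eta\le\mathfrak a-3.4\eta$. If $\chi=-1$, it is at least $\mathfrak a-1.5\eta$.

For (F), the minimum of $F$ equals $\bar qF(0)$. It is attained at $(1-q^2)/(1+q^2)\in[0,1]$, which corresponds to some $\xi\in[0,\log2]$. By (A.1), a correct answer has residual at most $C\mathfrak a\bar qF(0)+1.5\eta$. Every $\xi$ with $x(\xi)\le0$ has residual at least $\mathfrak aF(0)-0.5\eta$. The latter is larger, by (A.2) and $F(0)\ge1/2$. Hence $\chi$ is the sign of $1-2\widehat\xi/\log2$. ∎

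### A.3. The query bounds

Take $n=2T$ and let $U$ be the Walsh–Hadamard transform,
$$(Ug)(y')=2^{-T}\sum_y(-1)^{y\cdot y'}g(y).$$
It is a product of $T$ gates.

Each of (Q1)–(Q4) can be answered by reading at most one value of $g$ or $h$. For (Q4), the law of the preceding state is independent of $g,h$, and its action depends on them only if that state lies in an end layer.

The next lemma is a version of [10, Theorem 1.4]. We include a proof that uses their construction with an additional random shift.

**Lemma A.2.** *Suppose that $g,h$ are $\pm1$-valued and $h=\chi Ug$. An algorithm that recovers $\chi$ with probability at least $2/3$ on all such pairs reads, in the worst case, at least $2^{T/2}/21$ values in expectation.*

*Proof.* Draw independently and uniformly a matrix $G\in\mathrm{GL}_{2T}(\mathbb F_2)$, a vector $c\in\mathbb F_2^T$, and a function $\varphi:\mathbb F_2^T\to\{\pm1\}$. Write $Gy=(x_1,x_2)$ and $G^{-\top}y'=(w_1,w_2)$, and define
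$$g(y)=(-1)^{x_1\cdot(x_2+c)}\varphi(x_2).$$
Summing over $x_1$ gives
$$(Ug)(y')=(-1)^{w_2\cdot(w_1+c)}\varphi(w_1+c).$$
Thus each value of $g$ or $h$ depends on $\varphi$ at one argument.

Any two fixed distinct queries use the same argument with probability at most $2^{-T}$. For two queries to the same function, this holds because $G$ and $G^{-\top}$ map a nonzero vector to a uniform nonzero vector. For queries to different functions, it holds because $c$ is uniform. Given $G,c$, answers with distinct arguments are independent fair signs.

Suppose that the expected number of queries is at most $Q$. Stopping after $N=\lfloor12Q\rfloor$ queries leaves a success probability of at least $7/12$. We may assume that exactly $N$ distinct queries are made.

Fix the algorithm's randomness. Each leaf of its decision tree specifies $N$ queries and their answers. Under either value of $\chi$, the leaf is reached with probability at least $(1-N^22^{-T-1})2^{-N}$. The two transcript laws are therefore within $N^22^{-T-1}$ in total variation. This bound must be at least $1/6$, so $Q\ge2^{T/2}/(12\sqrt3)$. ∎

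*Proof of Theorem 3.2(a).* Choose $T=\lfloor\ell_C\sqrt H/128\rfloor$ and $\delta=\eta/(4C)$. By Lemmas A.1 and A.2, the cost is at least $2^{T/2}/21\ge\frac1{30}\exp(\ell_C\sqrt H/400)$. ∎

*Proof of Theorem 3.2(b).* Choose $T=\lfloor\sqrt H\log(1/\eta)/48\rfloor$, so that $e^{-3T\theta}\ge\eta$. Let $\delta=\eta$ and $h=1$, and let $g$ consist of independent fair signs. By (3.2), a solution of (R) estimates $(\log2)(\mathrm{Id}-\Pi_{\mathcal M})b_{g,1}$ with mean squared error at most $4\eta^2$.

On the last holding layer, the law of the input $Z$ does not depend on $g$. Given $Z$ and the transcript, the unread values of $g$ remain independent fair signs. If $N$ values have been read, the conditional variance of $(Ug)(y)$ is $1-N4^{-T}$. If the cost were at most $4^T/2$, then (3.4) would give
$$4\eta^2\ge\frac{\mathfrak m(\log2)^2(1-q^2)^2}{32}\ge\frac{(\log2)^2}{64}e^{-3T\theta}\ge\frac{(\log2)^2}{64}\,\eta .$$
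This is false for $\eta\le10^{-3}$. The cost therefore exceeds $4^T/2\ge\frac18\eta^{-\sqrt H/35}$. ∎

### A.4. Proof of Proposition 3.3

Take $T=2$, $U_1=U_2=\mathrm{Id}$, $\delta=\eta/(4C)$ and any $n$. Let $g$ consist of independent fair signs and put $h=\chi g$.

Draw independent uniform permutations $p_0,p_2$ of $\mathsf Y$ and rename the states. In holding layer $0$ and decision layer $1$, the name $y$ now denotes the index $p_0(y)$. In decision layer $2$ and holding layer $2$, it denotes $p_2(y)$.

Each of (Q1)–(Q3) can be answered from at most one look-up of $(p_0(y),g(p_0(y)))$ or $(p_2(y),\chi g(p_2(y)))$. Until some index appears in look-ups of both kinds, the law of the transcript does not depend on $\chi$. Each new look-up returns an index that is uniform among those not yet returned by look-ups of its kind. A coincidence within $N<2^n$ look-ups therefore has probability at most $N^2/(2^n-N)$.

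By Lemma A.1, a correct answer reveals $\chi$. Truncating as in Lemma A.2 gives a cost $\gtrsim2^{n/2}$. Finally, $|\mathsf S|=8\cdot2^n$. ∎

## B. Proof of Theorem 3.5

### B.1. Hardness

We use the universality of Hadamard and Toffoli gates [2, 20], combined with majority voting, in the following form. Every problem in BQP has a polynomial-time uniform family of circuits $V$ made of Hadamard, Toffoli and NOT gates. On input $|x\rangle|0\rangle$, the output wire shows the correct answer with probability at least $1-2^{-|x|}$. We may assume that the input wires are used only as controls. Let $\chi(x)=(-1)^{\text{answer}}$.

**The gates.** Let $G$ apply a Hadamard gate to every work wire, and let $\mathsf Z$ act on the output wire. Put $U=GV^\top\mathsf ZVG$. Identify a function $u$ on $\mathsf Y$ with the vector $2^{-n/2}\sum_yu(y)|y\rangle$, so that the constant function $1$ is the uniform superposition.

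The vector $V^\top\mathsf ZV|x,0\rangle$ is within $2^{1-|x|/2}$ of $\chi(x)|x,0\rangle$, and the errors for different $x$ are orthogonal. Hence
$$\|U1-\chi\|\le2^{1-|x|/2}. \tag{B.1}$$
For part (a), we hard-wire one input $x$ into $V$, so that $\chi$ is a constant. For part (c), we keep the input wires, so that $\chi$ is a function of the corresponding coordinates of $y$.

The circuit $U$ contains an even number of Hadamard gates. Add one spare wire, and replace each Hadamard gate by the two-bit transform acting on its own wire and the spare wire. The product becomes $U\otimes\mathrm{Id}$, and (B.1) still holds. Every factor is now a gate in the sense of Section 3.1. Let $T$ be their number, padded so that $T\ge|x|$.

**The model.** Use the construction of Section 3.1 with
$$\tau_{\mathrm{mix}}=(64T)^{\lceil1/\epsilon\rceil},\qquad \gamma=1-\frac1{16\tau_{\mathrm{mix}}},\qquad g=h=1,\qquad \delta=\frac1{400H}.$$
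Then $H=8\tau_{\mathrm{mix}}$ is polynomial in $|x|$. All probabilities are rational and computable in polynomial time, since $m$ is the minimum of a rational quadratic function of $T-1$ variables.

Each law in Definition 3.4 is a mixture of polynomially many point masses and uniform laws on subcubes. In particular, $\mathrm P^*(\cdot\mid s')$ is a mixture of $\rho^\star$, which accounts for restarts, and boundedly many point masses found by inverting the maps $p_{ji}$. The model is therefore explicit and can be constructed in polynomial time.

**Problems (N) and (F).** For $C=H^{1/2-\epsilon}$ we have $\ell_C\sqrt H/128\ge H^\epsilon/64\ge T$. For large $|x|$, the other hypotheses of Lemma A.1 follow from (B.1) and $C\to\infty$. A correct answer therefore reveals $\chi(x)$.

**Problem (R) and part (c).** As $|x|\to\infty$, we have $T\theta\to0$. Hence $q\to0$ and $\mathfrak m\ge\frac12-o(1)$. By (3.2), (3.4) and (B.1), on the last holding layer
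$$\sigma R^\star_{\mathrm{LS}}=\tfrac14(1-\chi)\log2+o(1)\qquad\text{in }L_2 .$$
The leading term is either $0$ or $\frac12\log2>0.34$.

Let $\widehat R$ have root mean squared error at most $\eta=1/100$. Evaluate it at a stationary pair conditioned on this layer, and compare $\sigma\widehat R$ with $0.17$. By Markov's inequality, this recovers $\chi$ except with probability at most
$$\frac{2\eta^2+o(1)}{0.17^2}<0.01 .$$
This completes (a).

For (c), the input coordinates $x$ are uniform on this layer and independent of the remaining coordinates, the sign and the action. Fixing the best values of these remaining variables turns a polynomial-size circuit for $\widehat R$ into one that computes $\chi(x)$ on $99\%$ of the inputs. ∎

### B.2. A quantum algorithm

The argument uses standard block-encoding techniques; see [9]. Identify $f\in\mathbb H$ with $\sum_s\sqrt{d_{\pi^\star}(s)}f(s)|s\rangle$, and treat $\mathbb G$ in the same way. For each law $p$ in Definition 3.4, prefix probabilities allow us to prepare $\sum_i\sqrt{p(i)}|i\rangle$ one bit at a time, with exponentially small error [11].

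In these coordinates, $\mathcal I$ is the preparation of the action register. The entries of $\mathrm P$ are $\sqrt{\mathrm P(s'\mid z)\,\mathrm P^*(z\mid s')}$. Thus $\mathrm P$ is obtained by preparing $z$ from $s'$, undoing the preparation of $s'$ from $z$, and projecting the $s'$ register onto zero.

One control qubit combines these two circuits into a unitary $\mathsf W$ with
$$E_1\mathsf WE_0=\widetilde{\mathcal M}:=\mathcal M/(1+\gamma),$$
where the projectors $E_0,E_1$ test whether certain wires are zero. On $\mathbb G$,
$$E_1\mathsf W(\mathrm{Id}-E_0)\mathsf W^*E_1=\mathrm{Id}-\widetilde{\mathcal M}\widetilde{\mathcal M}^* .$$
This operator is the identity on $\ker\mathcal M^*$. On $\operatorname{Ran}(\mathcal M)$, its norm is at most $1-(1-\gamma)^2/4$.

Since $\pi^\star$ is a positive rational number computed by a circuit, $\|r^\star\|_\infty\le B_0$ for a polynomially bounded $B_0$. Prepare $\sum_z\sqrt{\rho^\star(z)}|z\rangle$, give a flag qubit amplitude $r^\star(z)/B_0$, and measure it. Then perform $j$ rounds of the two measurements above. All measurements succeed with probability
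$$B_0^{-2}\big\|(\mathrm{Id}-\widetilde{\mathcal M}\widetilde{\mathcal M}^*)^jr^\star\big\|^2 .$$
This is within $e^{-j(1-\gamma)^2/2}$ of $B_0^{-2}\|R^\star_{\mathrm{LS}}\|^2$. A polynomial $j$ and polynomially many repetitions therefore estimate $\|R^\star_{\mathrm{LS}}\|$ within $\eta$. ∎

## C. Technical proofs for Section 4

### C.1. Proof of Lemma 4.1

Put $e=(\mathrm{Id}-\gamma\mathrm K)f=\mathcal I^*\mathcal Mf$. The first and last inequalities hold because $\mathrm P$ and $\mathcal I^*$ are contractions. By (4.1),
$$\langle f,L_0f\rangle=2\langle f,e\rangle-(1-\gamma^2)\|f\|^2\le\frac{\|e\|^2}{1-\gamma^2}. \tag{C.1}$$

It remains to prove the bound with $8\tau_{\mathrm{mix}}$. The state–action kernel is $\mathrm P\mathcal I^*$. The operator $(\mathrm P\mathcal I^*)^k-\rho^\star$ has norm at most $2\cdot4^{-\lfloor k/\tau_{\mathrm{mix}}\rfloor}$ on $L_\infty$ and at most $2$ on $L_1$. By the Riesz–Thorin theorem, its norm on $L_2$ is at most $2\cdot2^{-\lfloor k/\tau_{\mathrm{mix}}\rfloor}$.

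If $f$ has mean zero, then so does $e$. Since $\mathrm K^k=\mathcal I^*(\mathrm P\mathcal I^*)^k\mathcal I$,
$$\|f\|\le\sum_{k\ge0}\|\mathrm K^ke\|\le4\tau_{\mathrm{mix}}\|e\| .$$
The identity in (C.1) now gives $\langle f,L_0f\rangle\le8\tau_{\mathrm{mix}}\|e\|^2$. For constant $f$ we have $\langle f,L_0f\rangle=\|e\|^2$. Both quadratic forms split along the constants and their orthogonal complement, which proves the claim. ∎

### C.2. Proof of Proposition 4.2

**An integral identity.** For $\omega>0$ and $|\operatorname{Im}v|<\pi/2$,
$$I_\omega(v):=\int_{\mathbb R}\frac{\cos\omega x\,dx}{\cosh2x+\cosh2v}=\frac{\pi\sin\omega v}{\sinh2v\,\sinh(\pi\omega/2)}. \tag{C.2}$$
For real $v\ne0$, this follows by replacing $\cos\omega x$ with $e^{i\omega x}$ and shifting the contour by $i\pi$, across the poles $i\pi/2\pm v$. The other cases follow by analytic continuation. In particular, $I_\omega(i\phi)>0$, and letting $\omega\to0$ gives $I_0(i\phi)=2\phi/\sin2\phi\ge1$.

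From now on, let $\omega$ equal $\ell/\phi$ plus the sum of two independent uniform variables on $[0,1]$. Then $\Omega(x)=\mathbb E\cos\omega x$, and the normalizing constant of $\mu$ is $\mathbb EI_\omega(i\phi)>0$.

**Proof of (a).** Let $R=(\mathrm{Id}-\Pi_{\mathcal M})r$. Since $\mathcal I^*\mathcal M=\mathrm{Id}-\gamma\mathrm K$, we have $\mathcal A\mathcal M=0$. Hence
$$\mathcal Ar=R-\mathcal MV,\qquad V=(\mathrm{Id}-\gamma\mathrm K)^{-1}\mathcal I^*R .$$
Lemma 4.1 gives
$$\|\mathcal MV\|^2\le\|L_0^{1/2}V\|^2\le H\|R\|^2. \tag{C.3}$$
The claim about $\mathcal A$ follows because $R\perp\mathcal MV$.

Put $\mathcal B=\mathcal ML_0^{-1/2}$ and $\mathcal T=\mathcal B^*\mathcal B$. By Lemma 4.1, the spectrum of $\mathcal T$ lies in $[1/H,1]$. Since $L_t=(1+t)L_0-t\mathcal M^*\mathcal M$,
$$\Pi_tR=0,\qquad \Pi_t\mathcal B=\mathcal B\,\mathcal T\big(\mathrm{Id}+t(\mathrm{Id}-\mathcal T)\big)^{-1}.$$
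It follows that
$$\mathcal C_\ell r-R=-\mathcal B\,\Delta(\mathcal T)L_0^{1/2}V,\qquad \Delta(u)=\int\Big(1-\frac u{1+t(x)(1-u)}\Big)\mu(dx).$$
By (C.3) and the spectral theorem,
$$\|\mathcal C_\ell r-R\|\le\|R\|\sup_{1/H\le u\le1}\sqrt{Hu}\,|\Delta(u)| .$$

Clearly $\Delta(1)=0$. For $u<1$, write $u=1-\cos^2\phi/\cosh^2v$ with $v\ge0$. Then
$$1-\frac u{1+t(x)(1-u)}=\frac{\cosh2x+\cos2\phi}{\cosh2x+\cosh2v},\qquad\text{so}\qquad \Delta(u)=\frac{\mathbb EI_\omega(v)}{\mathbb EI_\omega(i\phi)} .$$
For each value of $\omega$, (C.2) and $H=1/\sin^2\phi$ give
$$\sqrt{Hu}\,\frac{|I_\omega(v)|}{I_\omega(i\phi)}=\frac{\cos\phi}{\cosh^2v}\cdot\frac{|\sin\omega v|}{\sinh\omega\phi}\sqrt{1+\frac{\sin^2\phi}{\sinh^2v}}\le\frac{\sqrt{1+\omega^2\phi^2}}{\sinh\omega\phi}\le\frac{\sqrt{1+\ell^2}}{\sinh\ell}.$$
The first inequality uses $|\sin\omega v|\le\min\{1,\omega\sinh v\}$. The second uses $\omega\phi\ge\ell$ and the fact that both $1/\sinh y$ and $y/\sinh y$ decrease. The case $v=0$ follows by continuity. Multiplying by $I_\omega(i\phi)$ and averaging over $\omega$ proves the error bound.

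Finally, $\sqrt{1+\ell^2}\le2\cosh(\ell/2)$, so the error is at most $\|R\|/\sinh(\ell/2)$. It is orthogonal to $R$, and therefore $\|R\|\le\|\mathcal C_\ell r\|\le\coth(\ell/2)\|R\|$.

**Proof of (b).** Say that an operator has *weight* $w$ and *length* $c$ if it equals $\mathbb E[\Xi G]$ for a random pair $(\Xi,G)$ of known law with the following properties: $|\Xi|\le w$, and $G$ is a product of kernels from $\{\mathcal I,\mathcal I^*,\mathrm P,\mathrm P^*\}$ with at most $c$ factors on average. Each factor needs at most one query and preserves stationarity, so such a representation gives the required walk.

For a product of operators, use independent pairs: weights multiply and lengths add. For a sum, choose one summand with probability proportional to its weight: weights add, and the length is at most the largest length.

The operators $\mathcal M$ and $\mathcal M^*$ have weight $2$ and length $1$. By the Neumann series, $\mathcal A$ has weight and length $\lesssim(1-\gamma)^{-1}$, and it does not involve $\mathrm P^*$.

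For $t\ge0$, (4.1) gives
$$L_t^{-1}=\frac1{(1-\gamma)^2}\sum_{k\ge0}(1-c_t)c_t^kG_t^k,\qquad c_t=\frac{2\gamma+t\gamma^2}{1+\gamma^2+t\gamma^2},$$
where $G_t$ is a mixture of $\mathrm K$, $\mathrm K^*$ and $\mathrm P^*\mathrm P$. Thus $\Pi_t$ has weight $4(1-\gamma)^{-2}$ and length $\lesssim(1+t\gamma^2)(1-\gamma)^{-2}$.

To integrate against $\mu$, draw $x$ from the density $[I_0(i\phi)(\cosh2x+\cos2\phi)]^{-1}$. With probability $|\Omega(x)|$, run the walk for $\Pi_{t(x)}$ and multiply its weight by
$$\operatorname{sign}\Omega(x)\cdot\frac{I_0(i\phi)}{\mathbb EI_\omega(i\phi)}.$$
Otherwise stop and return weight zero. Since $e^{-y}\sinh(y)/y$ decreases,
$$\frac{I_\omega(i\phi)}{I_0(i\phi)}=\frac{\sinh(\omega\phi)/(\omega\phi)}{\sinh(\pi\omega/2)/(\pi\omega/2)}\ge e^{-\omega(\pi/2-\phi)}\ge e^{-\pi}e^{-\ell(\pi/(2\phi)-1)}.$$
This bounds the additional weight.

For the length, use $\cosh2x+\cos2\phi\ge2\sinh^2x$ and $\int|\Omega|\le2\pi$ to obtain
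$$\mathbb E\big[\gamma^2t(x)|\Omega(x)|\big]\le\frac{\pi\gamma^2}{\cos^2\phi}\le\frac{8\pi}7 .$$
The last step holds because $\cos^2\phi=1-1/H$ either equals $\gamma^2$ or is at least $7/8$. Applying the rules for sums and products to the definition of $\mathcal C_\ell$ completes the proof. ∎

## D. Extensions and interpretations

**Other normalizations.** Let $\mathcal C$ be any linear map that changes a reward only by shaping and vanishes on shaping terms. Its operator norm is the factor by which it can amplify an error in the estimated log-policy. The least-squares projection has norm at most one, which is the property used in [5, Theorem 4.5]. In general, $\mathcal Cr=\mathcal C(\mathrm{Id}-\Pi_{\mathcal M})r$, so
$$\mathcal N(r)\le\|\mathcal Cr\|\le\|\mathcal C\|\,\mathcal N(r).$$
Suppose that $\mathcal Cr^\star$ is polynomially bounded and can be evaluated to any fixed accuracy in polynomial time. Averaging its square then solves (N) with $C=\|\mathcal C\|$. Unless $\mathrm{BPP}=\mathrm{BQP}$, no such rule has amplification at most $H^{1/2-\epsilon}$ on all explicit models. The advantage function, whose amplification is at most $\sqrt{1+H}$, therefore attains the best possible exponent.

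**Noise and control are both needed.** If transitions are deterministic, then $\mathrm P^*\mathrm P=\mathrm{Id}$. Hence $\Pi_{\mathcal M}=\Pi_0$, which can be simulated at polynomial cost. If transitions do not depend on the action, then $\operatorname{Ran}(\mathcal M)=\operatorname{Ran}(\mathcal I)$ and $R^\star_{\mathrm{LS}}=r^\star-\mathcal I\mathcal I^*r^\star$.

**Relation to smooth kernels.** The hard models can be placed in $[0,1]^d$ with Lebesgue transition densities. Replace the states by disjoint cubes, and draw each next state uniformly from its cube. The part of a potential that has mean zero on every cube is annihilated by $\mathrm P$ and only increases the loss, so the least-squares reward is unchanged.

Our results do not contradict [5, Theorem 5.8]. The smoothness constant $L_\kappa$ in that theorem is at least the Hilbert–Schmidt norm of $\mathrm P$. In our models this norm is $\gtrsim|\mathsf S|^{1/2}$, with $|\mathsf S|$ the number of states of the finite model, because each holding state persists with probability at least $1-\zeta$. Theorems 3.2 and 3.5 show that an efficient reconstruction needs some such restriction on the kernel, beyond the ergodicity that suffices for the statistical analysis.
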